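# Sparse Sequential Efficiency Conditions for Multiobjective Minimax Location Problems: Sharp Bounds on the Number of Facilities

Claude

*Autonomous unpublished manuscript*

The sequential efficiency conditions of Dali, Laghdir and Moustaid for multiobjective minimax location problems attach multipliers to all the facilities. We determine how many facilities are needed when a single subfamily has to certify every weakly/properly efficient solution up to a relative error $\varepsilon$. For a fixed number $\alpha$ of criteria and point facilities with arbitrary positive weights in an infinite-dimensional Hilbert space, the worst-case number has exact order $\varepsilon^{-(\alpha+1)/2}$. We also find the exact order in infinite-dimensional $L_p$ spaces, $1<p<\infty$, and in Euclidean spaces of dimension at least $\alpha$. For convex facilities of bounded relative diameter, we find the exponent in every infinite-dimensional reflexive space. The lower bounds come from explicit problems. They are matched by a general inequality, according to which each additional criterion costs at most a factor of order $\varepsilon^{-1/2}$.

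**Keywords:** Sequential efficiency, multiobjective minimax location problems, sparse multipliers, core-sets, Pareto front, Rademacher type.

**Mathematics Subject Classification:** 90B85, 90C29, 90C47, 46B07, 52A27.

## 1. Introduction

Sequential optimality conditions, in the sense of Thibault [20], describe solutions of convex problems by means of subgradients at nearby points. Dali, Laghdir and Moustaid [7] obtained such conditions for multi-composed vector mappings. Their principal application [7, Theorem 4.3] concerns the multiobjective minimax location problem of Wanka, Boţ and Vargyas [21], in which $q$ convex facilities in a reflexive space are weighted according to $\alpha$ criteria.

Since distance functions are continuous, exact multipliers exist for this problem, but they may involve all $q$ facilities. Nearby points offer something that exact conditions do not: the $n$-th term of the sequence can be supported by $n$ facilities, chosen in advance and common to all efficient solutions. We ask how accurate that term can be. The question leads to subfamilies of facilities that preserve the whole Pareto front up to a factor $1+\varepsilon$.

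For one criterion such subfamilies are known as core-sets. They were introduced for Euclidean balls by Bădoiu, Har-Peled and Indyk [3], and their optimal size is of order $1/\varepsilon$ [2, 4]. Kumar and Yıldırım [14] treated weighted points, with a bound depending on the ratio of the weights. For convex sets, the corresponding statements are the dimension-free Helly theorems of [1, 13]. With several criteria, the literature has mainly counted the *solutions* needed to approximate a Pareto front [8, 18] or a parametric path [11, 12]. Simultaneous core-sets for ordered weighted objectives, of size depending on the dimension, appear in [5]. We know of no earlier dimension-free bound on the number of *facilities* for $\alpha\ge2$.

The aim of this work is to give matching lower and upper bounds for that number, with all distances measured in the norm of the space. For fixed $\alpha$ and $\varepsilon\to0$, its worst-case order is

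- $\varepsilon^{-\max\{p,2\}+1-(\alpha-1)/2}$ for point facilities in an infinite-dimensional $L_p$, $1<p<\infty$;
- $\min\{n,1/\varepsilon\}\,\varepsilon^{-(\alpha-1)/2}$ for point facilities in the Euclidean space $\mathbb R^n$, uniformly in $n\ge\alpha$;
- $\varepsilon^{-p_X-(\alpha-1)/2+o(1)}$ for convex facilities of bounded relative diameter in an infinite-dimensional reflexive space $X$. Here $p_X$ is conjugate to the supremum of the types of $X^*$, and no bound exists for small $\varepsilon$ if $p_X=\infty$.

The upper bounds depend neither on $q$ nor on the weights, and they contain no logarithm of the range of the criteria. In particular, for point facilities in an infinite-dimensional Hilbert space, the best possible error of the $n$-th term is of order $n^{-2/(\alpha+1)}$. In the same setting, if $\varepsilon$ is small and fixed and $\alpha$ grows, the number of facilities is $\alpha^{\Theta(1/\varepsilon)}$.

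We use the polyhedral approximation argument of Dudley [9] and Bronshteĭn and Ivanov [6], Maurey's lemma [19] and the Maurey–Pisier theorem [16]. Our one-criterion estimates are variations on known arguments, and the individual blocks in our examples resemble the usual extremal configurations for core-sets and for the approximate Carathéodory theorem [4, 17]. The contribution lies in showing that about $\varepsilon^{-(\alpha-1)/2}$ such blocks can be indispensable in a single problem, and that nothing worse can happen.

Section 2 fixes the terminology and links core-sets with multipliers. Section 3 contains the lower bounds, and Section 4 the upper bound. In Section 5 we deduce the exact orders and the optimal form of the sequential conditions, and we treat a large number of criteria.

## 2. Preliminaries

Throughout, $X$ is a real reflexive Banach space, $\alpha\ge1$ and $\beta:=\alpha-1$. We write $\mathbf 1:=(1,\dots,1)$, and $\mathbf 1_T$ for the indicator of a set $T$. The conjugate exponent of $p$ is $p'$, and $\bar p:=\max\{p,2\}$.

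Let $A_1,\dots,A_q\subseteq X$ be nonempty convex sets with $\bigcap_i\operatorname{cl}A_i=\emptyset$. Put $d_i(x):=\inf_{a\in A_i}\|x-a\|$, and let $w_i^k>0$ be weights. For a nonempty $S\subseteq\{1,\dots,q\}$ we define

$$F_k^S(x):=\max_{i\in S}w_i^kd_i(x),\qquad F^S:=(F_1^S,\dots,F_\alpha^S),\qquad U^S:=F^S(X)+\mathbb R_+^\alpha .$$

The superscript is omitted when $S=\{1,\dots,q\}$. The problem under study is

$$(\mathcal{MMP})\qquad \text{v-}\min_{x\in X}\big(F_1(x),\dots,F_\alpha(x)\big).$$

This is the problem of [7, Section 4.1] with all the norms $\gamma_i$ equal to that of $X$. Our lower bounds therefore apply to the general model as well.

**Definition 2.1.** Let $0\le\tau<\infty$ and $m_k:=\inf F_k$. The problem is *of class $\tau$* if $w_i^k\operatorname{diam}A_i\le\tau m_k$ for all $i,k$.

Class $0$ consists of the problems with point facilities. In any class, the functions $F_k^S$ are convex, continuous and coercive. Hence all the minima used below are attained, and $m_k>0$.

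**Definition 2.2.** A set $S$ is an *$\varepsilon$-core* if for every $x\in X$ there is $x'\in X$ such that

$$F_k(x')\le(1+\varepsilon)F_k^S(x),\qquad k=1,\dots,\alpha .$$

We denote by $N_X^\tau(\alpha,\varepsilon)\in\mathbb N\cup\{\infty\}$ the least $N$ such that every problem of class $\tau$ in $X$ with $\alpha$ criteria has an $\varepsilon$-core with at most $N$ elements.

A superset of an $\varepsilon$-core is an $\varepsilon$-core. Multiplying the weights of one criterion by a positive constant changes neither the class nor the cores.

As in [7], $\sigma=w$ refers to weak and $\sigma=p$ to proper efficiency, with $(\mathbb R_+^\alpha)^w:=\mathbb R_+^\alpha\setminus\{0\}$ and $(\mathbb R_+^\alpha)^p:=\operatorname{int}\mathbb R_+^\alpha$. A point is $\sigma$-efficient if and only if it minimizes $\langle z,F\rangle$ for some $z\in(\mathbb R^\alpha_+)^\sigma$ (see [10] or [7, Theorem 2.8]).

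**Definition 2.3.** An *$\varepsilon$-certificate for $\bar x$ supported by $S$* consists of $z\in\mathbb R_+^\alpha\setminus\{0\}$, a point $\hat x$, and numbers $\lambda_i^k\ge0$, $i\in S$, with $\sum_i\lambda_i^k\le1$ for each $k$, such that the multipliers $s_i:=\sum_kz_k\lambda_i^kw_i^k$ satisfy

$$0\in\sum_{i\in S}s_i\,\partial d_i(\hat x),\qquad \langle z,F(\bar x)\rangle\le(1+\varepsilon)\sum_{i\in S}s_id_i(\hat x).\tag{1}$$

We say that $S$ *misses $\bar x$ at level $\varepsilon$* if some $x\in X$ satisfies $(1+\varepsilon)F_k^S(x)<F_k(\bar x)$ for all $k$.

The quantities $\hat x$, $\lambda_i^k$ and $s_i$ play the roles of $x_n$, $x_{i,n}^{k*}$ and $s_{i,n}^*$ in [7, Theorem 4.3].

**Proposition 2.4.** *Let $\bar x$ be a $\sigma$-efficient solution of a problem of class $\tau$.*

(1) *If $S$ is an $\varepsilon$-core, then $\bar x$ has an $\varepsilon$-certificate supported by $S$ with $z\in(\mathbb R_+^\alpha)^\sigma$.*

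(2) *If $S$ misses $\bar x$ at level $\varepsilon$, then $\bar x$ has no $\varepsilon$-certificate supported by $S$, and $S$ is not an $\varepsilon$-core.*

**Proof.** (1) Choose $z\in(\mathbb R_+^\alpha)^\sigma$ such that $\bar x$ minimizes $\langle z,F\rangle$, and let $\hat x$ minimize $\langle z,F^S\rangle$. The core property gives $\langle z,F(\bar x)\rangle\le(1+\varepsilon)\langle z,F^S(\hat x)\rangle$. The sum and maximum rules for continuous convex functions provide convex weights $\lambda^k$, carried by the indices attaining $F_k^S(\hat x)$, for which the inclusion in (1) holds. Moreover $\sum_is_id_i(\hat x)=\langle z,F^S(\hat x)\rangle$.

(2) A certificate gives $\langle z,F^S(x)\rangle\ge\sum_is_id_i(x)\ge\sum_is_id_i(\hat x)$ for every $x$. Thus $(1+\varepsilon)\langle z,F^S(x)\rangle\ge\langle z,F(\bar x)\rangle$, and $S$ does not miss $\bar x$. If $S$ were an $\varepsilon$-core missing $\bar x$, some $x'$ would improve $\bar x$ strictly in every criterion. □

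**Remark 2.5.** The obstruction in Proposition 2.4(2) survives if a residual is allowed. When $0$ is replaced by $x^*$ in the inclusion in (1), the same computation gives

$$\langle z,F(\bar x)\rangle>(1+\varepsilon)\Big(\sum_is_id_i(\hat x)-\|x^*\|\,\|x-\hat x\|\Big),$$

where $x$ is the point in Definition 2.3. In the examples of Section 3, $x$ and $\bar x$ stay in a ball independent of $\varepsilon$, and $F_k(\bar x)\ge7/8$. So, if $\sum_kz_k=1$ and $\hat x$ is near $\bar x$, the gap or the residual is at least of order $\varepsilon$. □

A Banach space $Y$ has *type* $t\in[1,2]$ with constant $C_Y$ if $\mathbb E\|\sum_j\pm y_j\|^t\le C_Y^t\sum_j\|y_j\|^t$ for all finite families, the signs being independent and uniform. Its modulus of smoothness is

$$\omega_Y(\eta):=\sup\big\{\tfrac12(\|u+e\|+\|u-e\|)-1:\ \|u\|=1,\ \|e\|\le\eta\big\}.$$

Let $p_X\in[2,\infty]$ be the conjugate exponent of the supremum of the types of $X^*$. For $X=L_p$, $1<p<\infty$, the dual has type $\bar p'$ and $\omega_{X^*}(\eta)\le C\eta^{\bar p'}$, with constants depending only on $p$. If this space is infinite-dimensional, then $p_X=\bar p$ (see [15]).

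We shall rely on the following two theorems.

**Theorem 2.6.** (Maurey, see [19]) *Let $Y$ have type $p'$, $2\le p<\infty$, and let $\Xi$ be a subset of its unit ball with $0\in\operatorname{conv}\Xi$. For each $M\ge1$ there are $\xi_1,\dots,\xi_M\in\Xi$, not necessarily distinct, with $\|\frac1M\sum_j\xi_j\|\le2C_YM^{-1/p}$.*

**Theorem 2.7.** (Maurey and Pisier [16]) *Let $Y$ be infinite-dimensional and let $t$ be the supremum of its types. For each $n$ there are $\xi_1,\dots,\xi_n$ in the unit ball of $Y$ such that $\|\sum_ic_i\xi_i\|\ge\frac12\|c\|_t$ for all $c\in\mathbb R^n$.*

## 3. Lower bounds for the number of facilities carrying a multiplier

The two constructions of this section follow the same plan. The first $\beta$ criteria move the efficient solution over a $\beta$-dimensional grid of mesh about $\sqrt\varepsilon$. At each grid point the last criterion is governed by its own block of facilities, and many members of that block must be kept. When $\alpha=1$, the grid is a single point.

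### 3.1. Convex facilities

**Theorem 3.1.** *Let $X$ be infinite-dimensional and $\tau>0$. There are $c,\varepsilon_0>0$, depending only on $\alpha$, $\tau$ and $p_X$, with the following property for $0<\varepsilon\le\varepsilon_0$. If $p_X<\infty$, there is a problem of class $\tau$ in which every $S$ with*

$$|S|\le c\,\varepsilon^{-p_X-(\alpha-1)/2}$$

*misses a properly efficient solution at level $\varepsilon$. If $p_X=\infty$, the right-hand side can be replaced by any prescribed number.*

**Proof.** Put $p:=p_X$. Let $0<\delta\le1$, and let $M\ge1$ be an integer with $\delta M^{1/p}\le1$. Apply Theorem 2.7 to $X^*$ with $n=\beta+2M$, and write

$$Qx:=(\langle\xi_i,x\rangle)_i=(u(x),y(x))\in\mathbb R^\beta\times\mathbb R^{2M}.$$

By the Hahn–Banach theorem and reflexivity, each $v\in\mathbb R^n$ equals $Qx$ for some $x$ with $\|x\|\le2\|v\|_p$.

Let $\Gamma\subseteq[1,2]^\beta$ be a grid of mesh $\sqrt\delta$ with $|\Gamma|\ge\delta^{-\beta/2}$, and let $\bar y$ denote the mean of the coordinates of $y$. Consider the nonconstant affine functions on $X$

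$$G_k:=-u_k\quad(k\le\beta),\qquad G_{g,j}:=2\langle g,u\rangle-\|g\|_2^2+\bar y-y_j\quad(g\in\Gamma,\ j\le2M),$$

and put $G_\alpha:=\max_{g,j}G_{g,j}$. Let $B$ be the ball with center $0$ and radius $R:=6\alpha$. A constant $C_1=C_1(\alpha)\ge1$ bounds both the norms of the linear parts of these affine functions and their absolute values on $B$. Fix $\mu>0$ with $\mu C_1\le1/8$ and $4R\mu C_1\le\tau/2$.

*The facilities.* For each of the affine functions $G$ above, let $\ell:=1+\mu G$, so that $7/8\le\ell\le9/8$ on $B$. Let $\xi$ be the linear part of $\ell$, let $w:=\|\xi\|$, and choose a unit vector $v$ with $\langle\xi,v\rangle=w$. The convex set

$$A:=\{x-\ell(x)v/w:\ x\in B\}$$

lies in $\{\ell=0\}$ and has diameter at most $4R$. Thus $w\,d_A\ge\ell$ on $X$, with equality on $B$, and $w\operatorname{diam}A\le\tau/2$.

We assign the facility coming from $G_k$ to criterion $k$, and those coming from the $G_{g,j}$ to criterion $\alpha$. Each has weight $w$ in its own criterion and $w/2$ in the others. We add two point facilities $\pm2Re$, where $\|e\|=1$, with weight $1/(4R)$ in every criterion. They ensure that $m_k\ge1/2$, so the problem is of class $\tau$.

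On $B$, these two points and the facilities assigned to other criteria contribute at most $3/4$. Hence

$$F_k\ge1+\mu G_k\ \text{ on }X,\quad\text{with equality on }B,\qquad k=1,\dots,\alpha.\tag{2}$$

*The efficient solutions.* For $g\in\Gamma$, choose $x_g\in B$ with $Qx_g=(g,0)$. Since $G_{g',j}(x_g)=\|g\|_2^2-\|g-g'\|_2^2$, we have $G_\alpha(x_g)=\|g\|_2^2$. For every $x$,

$$\sum_{k\le\beta}2g_kG_k(x)+G_\alpha(x)\ge-\|g\|_2^2+\max_j\big(\bar y(x)-y_j(x)\big)\ge-\|g\|_2^2,$$

with equality at $x_g$. By (2), $x_g$ minimizes $\langle(2g,1),F\rangle$, so it is properly efficient.

*Small sets miss one of them.* Let $|S|\le|\Gamma|M$. For some $g$, the set $T:=\{j:(g,j)\in S\}$ has at most $M$ elements. Put $t:=\delta/(8\alpha)$ and choose $x\in B$ with $Qx=(g+t\mathbf 1,\delta\mathbf 1_T)$. Then $G_k(x)=G_k(x_g)-t$ for $k\le\beta$.

If $(g',j)\in S$, then either $g'=g$ and $y_j(x)=\delta$, or $\|g-g'\|_2^2\ge\delta$. Since $\bar y(x)\le\delta/2$, both cases give

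$$G_{g',j}(x)\le\|g\|_2^2+4\beta t-\delta/2\le G_\alpha(x_g)-t .$$

As $F_k(x_g)-\mu t\ge3/4$, it follows that $F_k^S(x)\le F_k(x_g)-\mu t$ for all $k$. Since $F_k(x_g)\le9/8$, the set $S$ misses $x_g$ at level $\mu t/2$.

It remains to take $\delta:=16\alpha\varepsilon/\mu$, with $M:=\lfloor\delta^{-p}\rfloor$ if $p<\infty$ and $M$ arbitrary otherwise. □

### 3.2. Point facilities

For point facilities the blocks are supplied by the next lemma.

**Lemma 3.2.** *Let $1<p<\infty$, $0<\delta,\theta\le1$ and $M:=\frac\theta2\delta^{1-\bar p}$. For some $m$ there are unit vectors $v_1,\dots,v_J\in\ell_p^m$, $J\ge2$, such that:*

(a) *$\max_j\|sv_j-y\|\ge s$ for all $y\in\ell_p^m$ and $s>0$;*

(b) *for every $T\subseteq\{1,\dots,J\}$ with $|T|\le M$ there is $y\in\ell_p^m$ such that*

$$\|sv_j-y\|\le s+\theta\delta-\delta\mathbf 1_T(j)\qquad\text{for all }j\text{ and all }s\in[2,3].$$

*If $p=2$, any $m\ge1$ can be prescribed, provided that $M$ is replaced by $\frac\theta2\min\{m,1/\delta\}$.*

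**Proof.** Property (a) holds whenever the $v_j$ have norming functionals $v_j^*$ with sum zero, because then $\sum_j\langle v_j^*,sv_j-y\rangle=Js$.

*The case $p=2$.* Take the $m+1$ vertices of a regular simplex. Then $\sum_jv_j=0$ and $\langle v_i,v_j\rangle=-1/m$ for $i\ne j$. For $y:=\delta\sum_{j\in T}v_j$ we have $\|y\|^2\le\delta^2|T|$ and $\langle v_j,y\rangle\ge\delta\mathbf 1_T(j)-\delta|T|/m$. The inequality $\sqrt{s^2+t}\le s+t/(2s)$ gives

$$\|sv_j-y\|\le s-\delta\mathbf 1_T(j)+\delta|T|/m+\delta^2|T|/4 .$$

This proves the last assertion, and the first one follows by taking $m\ge1/\delta$.

*The case $p<2$.* Take an even $J\ge1+1/\delta$. Let $\Omega$ be the set of vectors in $\{-1,1\}^J$ with sum zero, equipped with the uniform probability, and let $v_j\in L_p(\Omega)$ be the coordinate functions. Each $v_j$ is its own norming functional, and $\sum_jv_j=0$. In $L_2(\Omega)$ they form a regular simplex. So (b) follows from the preceding case and $\|\cdot\|_{L_p}\le\|\cdot\|_{L_2}$.

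*The case $p>2$.* In $\ell_p^J$, let $v_j$ be the normalization of $e_j-t\mathbf 1$, where $t\in(0,1)$ solves $(1-t)^{p-1}=(J-1)t^{p-1}$. This equation says that the norming functionals have sum zero. Since $\|t\mathbf 1\|^p\le J(J-1)^{-p'}\to0$, we can fix $J$ so that $\|v_j-e_j\|\le\theta\delta/6$.

Let $y:=\delta\mathbf 1_T$ and $s':=s-\delta\mathbf 1_T(j)\ge1$. Then $\|se_j-y\|^p\le(s')^p+\delta^p|T|$. Hence $\|se_j-y\|\le s'+\theta\delta/2$, and (b) follows. □

**Theorem 3.3.** *Let $1<p<\infty$. There are $c,\varepsilon_0>0$, depending only on $\alpha$ and $p$, with the following property for $0<\varepsilon\le\varepsilon_0$. Every infinite-dimensional $L_p$ contains a problem with point facilities and weights in $\{1/4,1\}$ in which every $S$ with*

$$|S|\le c\,\varepsilon^{1-\bar p-(\alpha-1)/2}$$

*misses a properly efficient solution at level $\varepsilon$. In $\ell_2^n$, $n\ge\alpha$, the same holds with the bound $c\min\{n,1/\varepsilon\}\,\varepsilon^{-(\alpha-1)/2}$.*

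**Proof.** We work in $\ell_p^\beta\oplus_p\ell_p^m$, with points $x=(u,y)$. This space is isometric to a $1$-complemented subspace of every infinite-dimensional $L_p$. A norm-one projection does not increase the distances to the facilities, so efficient solutions in the subspace remain efficient in the whole space. For $\ell_2^n$ we take $m:=n-\beta\ge n/\alpha$.

*The constants.* Choose $\kappa\in(0,1/6]$, depending only on $\alpha$ and $p$, so small that the following hold for all $g\in[\kappa,2\kappa]^\beta$, $u\in[0,3\kappa]^\beta$ and $k\le\beta$:

- the number $s_g:=(3^p-2^{p-1}\|g\|^p)^{1/p}$ lies in $[2,3]$;
- the numbers $\pi_k:=g_k^{p-1}/\big(g_k^{p-1}+(1-g_k)^{p-1}\big)$ have sum less than $1$;
- $\|u-e_k\|\le2$ and $\|u+g\|\le2$;
- in the direction $\mathbf 1$, the derivative of $\|u-e_k\|^p$ is at most $-1/2$, and that of $\|u+g\|^p$ is at most $1$.

Since $t\mapsto t^p$ is strongly convex on $[\kappa,2\kappa]$, there is $c_1>0$ such that

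$$\|g+g'\|^p+s_{g'}^p\le2^{p-1}\|g\|^p+3^p-c_1\|g-g'\|_\infty^2,\qquad g,g'\in[\kappa,2\kappa]^\beta,\tag{3}$$

with equality when $g=g'$. Let $0<\delta\le\kappa$, and let $\Gamma\subseteq[\kappa,2\kappa]^\beta$ be a grid of mesh $\sqrt{\delta/c_1}$ with $|\Gamma|\ge(c_1\kappa^2/\delta)^{\beta/2}$. Apply Lemma 3.2 with $\theta:=1/(16p\,4^{p-1})$.

*The facilities.* We assign the points $a_{k,j}:=(e_k,2v_j)$ to criterion $k\le\beta$, and the points $a_{g,j}:=(-g,s_gv_j)$, $g\in\Gamma$, to criterion $\alpha$. Each has weight $1$ in its own criterion and $1/4$ in the others. Every point at which we evaluate $F$ or $F^S$ below lies within distance $6$ of all the facilities. At these points, the facilities assigned to other criteria contribute at most $3/2$.

*The efficient solutions.* For $x_g:=(g,0)$, (3) gives

$$F_k(x_g)^p=\|g-e_k\|^p+2^p\quad(k\le\beta),\qquad F_\alpha(x_g)^p=2^{p-1}\|g\|^p+3^p .$$

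By Lemma 3.2(a), $F_k(u,y)\ge\varphi_k(u)$ for all $k$, with equality at $x_g$, where

$$\varphi_k(u):=(\|u-e_k\|^p+2^p)^{1/p},\qquad\varphi_\alpha(u):=(\|u+g\|^p+s_g^p)^{1/p}.$$

These functions are positive, convex and differentiable. Put $\pi_\alpha:=2^{1-p}(1-\sum_{k\le\beta}\pi_k)>0$. The $l$-th coordinate of $\frac1p\sum_{k\le\alpha}\pi_k\nabla(\varphi_k^p)(g)$ is

$$(1-\pi_l)g_l^{p-1}-\pi_l(1-g_l)^{p-1}=0 .$$

Hence $\sum_kz_k\nabla\varphi_k(g)=0$ for some $z\in\operatorname{int}\mathbb R_+^\alpha$. So $x_g$ minimizes $\langle z,F\rangle$ and is properly efficient.

*Small sets miss one of them.* Let $|S|\le|\Gamma|M$, and choose $g$ such that $T:=\{j:(g,j)\in S\}$ has at most $M$ elements. Take $y$ from Lemma 3.2(b). For $s\in[2,3]$, the choice of $\theta$ gives

$$\|sv_j-y\|^p\le s^p+\delta/16\ \text{ for all }j,\qquad\|sv_j-y\|^p\le s^p-\delta/2\ \text{ for }j\in T.$$

At $x:=(g+\frac\delta4\mathbf 1,y)$, the derivative bounds and (3) yield

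$$\begin{aligned}
\|x-a_{k,j}\|^p&\le F_k(x_g)^p-\delta/8+\delta/16&&(k\le\beta),\\
\|x-a_{g',j}\|^p&\le F_\alpha(x_g)^p-\delta+\delta/4+\delta/16&&(g'\ne g),\\
\|x-a_{g,j}\|^p&\le F_\alpha(x_g)^p+\delta/4-\delta/2&&(j\in T).
\end{aligned}$$

Together with $(3/2)^p\le2^p-1/2$, this shows that $F_k^S(x)^p\le F_k(x_g)^p-\delta/16$ for all $k$. As $F_k(x_g)\le6$, we obtain $F_k^S(x)\le F_k(x_g)-\delta/(16p\,6^{p-1})$.

Taking $\delta:=16p\,6^p\varepsilon$, we conclude that $S$ misses $x_g$ at level $\varepsilon$. The product $|\Gamma|M$ has the announced order in both cases. □

## 4. An upper bound by reduction to one criterion

In this section we fix $X$ and $\tau$, and write $N(\varepsilon):=N_X^\tau(1,\varepsilon)$. We show that the grids of Section 3 represent the worst case. Three lemmas prepare the proof.

**Lemma 4.1.** *Let $r\in(0,\infty)^\alpha$ and $(1+\eta)r\notin U$. Then $r\notin U^S$ for some $S$ with $|S|\le N(\eta)$.*

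**Proof.** The weights $\tilde w_i:=\max_kw_i^k/r_k$ define a problem with one criterion, for which $\tilde F^S=\max_kF_k^S/r_k$. It is of class $\tau$, since

$$\tilde w_i\operatorname{diam}A_i\le\tau\max_km_k/r_k\le\tau\min\tilde F.$$

Let $S$ be an $\eta$-core of this problem with $|S|\le N(\eta)$. By assumption $\min\tilde F>1+\eta$, so $\min\tilde F^S>1$. □

The first half of the next proof is the argument of [6, 9].

**Lemma 4.2.** *Let $\beta\ge1$ and $0<\nu\le1$, and let $\varphi:\mathbb R^\beta\to\mathbb R$ be convex and $1$-Lipschitz for $\|\cdot\|_\infty$. There is a set $\mathcal G\subseteq[-1,1]^\beta$ with $|\mathcal G|\le C_\beta\nu^{-\beta/2}$ such that every convex $\psi\le\varphi$ with $\psi\ge\varphi-\nu$ on $\mathcal G$ satisfies*

$$\psi\ge\varphi-2(\beta+1)\nu\quad\text{on }[-1,1]^\beta .$$

**Proof.** For each $u$ in the cube choose $\xi(u)\in\partial\varphi(u)$. Then $u+\xi(u)\in[-2,2]^\beta$. Take a maximal family $(u_a)$ for which the points $u_a+\xi(u_a)$ have mutual Euclidean distances greater than $\sqrt\nu$. It has at most $C_\beta\nu^{-\beta/2}$ members.

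Put $\ell_a:=\varphi(u_a)+\langle\xi(u_a),\cdot-u_a\rangle\le\varphi$. By maximality, for every $u$ in the cube there is $a$ with

$$\varphi(u)-\ell_a(u)\le\langle\xi(u)-\xi(u_a),u-u_a\rangle\le\tfrac14\|u+\xi(u)-u_a-\xi(u_a)\|_2^2\le\nu .$$

Thus the compact convex sets $E_a:=\{u\in[-1,1]^\beta:\varphi(u)\le\ell_a(u)+\nu\}$ cover the cube.

By Minkowski's bound on the asymmetry of a convex set (see [4, Corollary 2.7]), there is $g_a\in E_a$ such that $u':=g_a+(g_a-u)/\beta\in E_a$ for every $u\in E_a$. Let $\mathcal G$ consist of the points $g_a$. For $u\in E_a$ we have $(\beta+1)g_a=\beta u'+u$, and the convexity of $\psi-\ell_a$ gives

$$-(\beta+1)\nu\le(\beta+1)(\psi-\ell_a)(g_a)\le\beta\nu+(\psi-\ell_a)(u).$$

Since $\ell_a(u)\ge\varphi(u)-\nu$, the lemma follows. □

**Lemma 4.3.** *Let $\alpha\ge2$, $D\in(0,\infty)^\alpha$ and $0<\eta\le1$. There is $S$ with $|S|\le C_\alpha\eta^{-\beta/2}N(\eta/(8\alpha))$ such that $r+\eta D\in U$ whenever $r\in U^S$ and $r_k\le D_k$ for all $k$.*

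**Proof.** After rescaling the criteria we may assume $D=\mathbf 1$. If $2\cdot\mathbf 1\notin U$, Lemma 4.1 gives $S$ with $|S|\le N(1)$ and $\mathbf 1\notin U^S$, and there is nothing more to prove. Suppose that $2\cdot\mathbf 1\in U$.

Identify $\mathbb R^\beta$ with $\mathbb R^\beta\times\{0\}$, and put

$$\varphi^S(u):=\min_{x\in X}\max_k\big(F_k^S(x)-u_k\big).$$

This function is convex and $1$-Lipschitz for $\|\cdot\|_\infty$. It increases with $S$, and $u+t\mathbf 1\in U^S$ if and only if $t\ge\varphi^S(u)$. For the full problem, $\varphi\le3$ on $[-1,1]^\beta$.

Apply Lemma 4.2 to $\varphi$ with $\nu:=\eta/(2\alpha)$. For $g\in\mathcal G$, let $b:=g+\varphi(g)\mathbf 1$, so that $b_k\le4$ for all $k$. There are two cases.

- If some $b_k\le\nu$, then every $S$ satisfies $\varphi^S(g)\ge-g_k\ge\varphi(g)-\nu$. Let $S_g$ be any singleton.
- Otherwise $r:=b-\nu\mathbf 1$ is positive, and $(1+\nu/4)r_k<b_k$ for all $k$. Hence $(1+\nu/4)r\notin U$. Lemma 4.1 provides $S_g$ with $|S_g|\le N(\nu/4)$ and $\varphi^{S_g}(g)>\varphi(g)-\nu$.

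For $S:=\bigcup_gS_g$, Lemma 4.2 gives $\varphi\le\varphi^S+\eta$ on the cube. If $r\in U^S\cap[0,1]^\alpha$, then $u:=r-r_\alpha\mathbf 1$ lies in the cube and $\varphi(u)\le r_\alpha+\eta$. This means that $r+\eta\mathbf 1\in U$. □

Lemma 4.3 controls an additive error in one box. Covering the Pareto front by dyadic boxes would introduce a dependence on the data. The next proof shows that $\alpha^2$ boxes suffice.

**Theorem 4.4.** *There are $c,C>0$, depending only on $\alpha$ and $\tau$, such that for every reflexive $X$ and $0<\varepsilon\le1$,*

$$N_X^\tau(\alpha,\varepsilon)\le C\,\varepsilon^{-(\alpha-1)/2}\,N_X^\tau(1,c\varepsilon).$$

**Proof.** Let $\alpha\ge2$, and normalize the weights so that $\max_iw_i^k=1$ for each $k$. Then every $F_k$ is $1$-Lipschitz. Choose $i(k)$ with $w_{i(k)}^k=1$ and a point $c_k\in A_{i(k)}$. Whenever $i(k)\in S$,

$$\|x-c_k\|\le F_k^S(x)+\tau m_k\qquad(x\in X).\tag{4}$$

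Applying this at a minimizer of $F_k$, we get $F_k(c_k)\le(2+\tau)m_k$.

Put $L:=6(1+\tau)$ and $\eta:=\varepsilon/(2L^3)$. Let $S$ be the union of the indices $i(k)$, of a $1$-core of size at most $N(1)$ for each single criterion, and of the sets given by Lemma 4.3 for the $\alpha^2$ vectors

$$D^{l,j}:=\big(LF_j(c_l)+LF_k(c_l)\big)_{k=1}^\alpha,\qquad1\le l,j\le\alpha .$$

The size of $S$ is as announced. We show that $S$ is an $\varepsilon$-core.

Fix $x$ and let $r:=F^S(x)$. The $1$-cores give $m_k\le2r_k$, so (4) gives $\|x-c_k\|\le(1+2\tau)r_k$. Choose $l$ such that $\rho:=r_l$ is the smallest coordinate of $r$. For every $k$,

$$F_k(c_l)\le F_k(c_k)+\|c_k-x\|+\|x-c_l\|\le Lr_k .\tag{5}$$

Let $K:=\{k:F_k(c_l)>r_k/2\}$. If $K=\emptyset$, the point $x':=c_l$ has the required property. Otherwise choose $j\in K$ for which $R:=F_j(c_l)$ is smallest. Then $\rho\le r_j<2R$, and therefore

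$$r_k\le F_k(x)\le F_k(c_l)+2(1+2\tau)R\le D_k^{l,j}\qquad\text{for all }k.$$

By Lemma 4.3 and (5), there is $y\in X$ with

$$F_k(y)\le(1+\eta L^2)r_k+\Delta\quad\text{for all }k,\qquad\text{where }\Delta:=\eta LR .$$

The error $\Delta$ may be too large for the criteria outside $K$. We remove it by moving towards $c_l$. Put

$$t:=\frac{2\Delta}{\rho+2\Delta},\qquad x':=(1-t)y+tc_l .$$

If $k\notin K$, then convexity and $(1-t)\Delta=t\rho/2\le tr_k/2$ give

$$F_k(x')\le(1-t)(1+\eta L^2)r_k+tr_k\le(1+\varepsilon)r_k .$$

For the remaining criteria we estimate the length of the move. By (4) and $\eta L^2\le1$,

$$\|y-c_l\|\le2\rho+\Delta+2\tau\rho\le\tfrac L3(\rho+2\Delta),$$

so $\|x'-y\|\le2L\Delta/3$. If $k\in K$, then $R\le F_k(c_l)\le Lr_k$, and hence

$$F_k(x')\le(1+\eta L^2)r_k+L\Delta\le(1+\eta L^2+\eta L^3)r_k\le(1+\varepsilon)r_k .$$

Thus $S$ is an $\varepsilon$-core. □

## 5. Applications

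We first combine the two preceding sections for a fixed number of criteria. We then let the number of criteria grow.

### 5.1. Exact orders and optimal sequential $\sigma$-efficiency conditions

For completeness, we prove the one-criterion estimates that we need (compare [1, 2, 4, 13, 14]).

**Lemma 5.1.** *Let $0<\varepsilon\le1$ and $2\le p<\infty$.*

(1) *If $\dim X=n$, then $N_X^\tau(1,\varepsilon)\le n+1$.*

(2) *If $X^*$ has type $p'$, then $N_X^\tau(1,\varepsilon)\le C\varepsilon^{-p}$.*

(3) *If in addition $\omega_{X^*}(\eta)\le C_0\eta^{p'}$, then $N_X^0(1,\varepsilon)\le C\varepsilon^{1-p}$.*

*The constant $C$ depends only on $p$, $\tau$, $C_0$ and the type constant.*

**Proof.** Assume that $\max_iw_i=w_{i_0}=1$, and let $F$ attain its minimum $m$ at $x_0$. For the indices with $w_id_i(x_0)=m$, there are $\xi_i\in w_i\partial d_i(x_0)$ such that $0\in\operatorname{conv}\{\xi_i\}$. Assertion (1) follows from Carathéodory's theorem.

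(2) Let $\eta:=\varepsilon/(4+2\tau)$. By Theorem 2.6, some average $e$ of at most $C\eta^{-p}$ of the $\xi_i$ has $\|e\|\le\eta$. Let $S$ consist of their indices and $i_0$. If $F^S(x)\le m$, then $\|x-x_0\|\le(2+\tau)m$, and so

$$F^S(x)\ge m+\langle e,x-x_0\rangle\ge(1-\varepsilon/2)m\ge m/(1+\varepsilon).$$

(3) Write $A_i=\{a_i\}$. The unit functionals $u_i:=\xi_i/w_i$ norm $x_0-a_i$, and $0\in\operatorname{conv}\{u_i\}$. For $\eta\le1/2$, choose an average $e$ of at most $C\eta^{-p}$ of them with $\|e\|\le\eta$. Let $S$ be the set of their indices.

Given $x$, there is $i\in S$ with $\langle u_i-e,x-x_0\rangle\ge0$. With $v:=(x_0-a_i)/\|x_0-a_i\|$, this gives

$$\|u_i-e\|\,\|x-a_i\|\ge(1-\langle e,v\rangle)\|x_0-a_i\|.$$

On the other hand, $\|u_i+e\|\ge1+\langle e,v\rangle$, so

$$\|u_i-e\|\le1-\langle e,v\rangle+2\omega_{X^*}(\eta)\le(1-\langle e,v\rangle)\big(1+4\omega_{X^*}(\eta)\big).$$

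Therefore $(1+4\omega_{X^*}(\eta))F^S(x)\ge m$. It suffices to take $\eta$ of order $\varepsilon^{1/p'}$. □

We can now state the main result. The symbol $\asymp$ denotes two-sided bounds for all sufficiently small $\varepsilon$, with constants and threshold depending only on $\alpha$, $p$ and $\tau$.

**Theorem 5.2.** *Let $\alpha\ge1$, $1<p<\infty$ and $\tau>0$.*

(1) *If $X$ is an infinite-dimensional $L_p$ space, then*

$$N_X^0(\alpha,\varepsilon)\asymp\varepsilon^{1-\bar p-(\alpha-1)/2},\qquad N_X^\tau(\alpha,\varepsilon)\asymp\varepsilon^{-\bar p-(\alpha-1)/2}.$$

(2) *For $X=\ell_2^n$, uniformly in $n\ge\alpha$,*

$$N_X^0(\alpha,\varepsilon)\asymp\min\{n,1/\varepsilon\}\,\varepsilon^{-(\alpha-1)/2}.$$

(3) *Let $X$ be any infinite-dimensional reflexive space. If $p_X<\infty$, then*

$$\lim_{\varepsilon\to0}\frac{\log N_X^\tau(\alpha,\varepsilon)}{\log(1/\varepsilon)}=p_X+\frac{\alpha-1}2 .$$

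*If $p_X=\infty$, then $N_X^\tau(\alpha,\varepsilon)=\infty$ for all sufficiently small $\varepsilon$.*

**Proof.** The lower bounds follow from Theorems 3.1 and 3.3 and Proposition 2.4(2). The upper bounds follow from Theorem 4.4 and Lemma 5.1. In (3), we use that $X^*$ has type $p'$ for every $p>p_X$. □

In terms of sequential conditions, the result reads as follows.

**Corollary 5.3.** *Let $X$ be an infinite-dimensional $L_p$ space, $1<p<\infty$, and let $\tau\ge0$. Put $\zeta:=\bar p-1+(\alpha-1)/2$ if $\tau=0$, and $\zeta:=\bar p+(\alpha-1)/2$ if $\tau>0$. There are $c,C,n_0>0$, depending only on $\alpha$, $p$ and $\tau$, such that:*

(1) *The facilities of any problem of class $\tau$ can be numbered so that, for every $n\ge n_0$, every $\sigma$-efficient solution has a $Cn^{-1/\zeta}$-certificate supported by the first $\min\{n,q\}$ facilities, with $z\in(\mathbb R_+^\alpha)^\sigma$.*

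(2) *For every $n\ge n_0$ there is a problem of class $\tau$ in which no set of $n$ facilities supports $cn^{-1/\zeta}$-certificates for all properly efficient solutions.*

**Proof.** (1) List smallest $2^{-j}$-cores for $j=0,1,2,\dots$ in this order, omitting repetitions, and then list any remaining facilities. The cores with $j\le j_0$ have at most $C'2^{j_0\zeta}$ elements altogether. Hence, for $n\ge C'$, the first $\min\{n,q\}$ facilities form a $2(C'/n)^{1/\zeta}$-core. Now apply Proposition 2.4(1).

(2) Use Theorem 3.1 or 3.3 together with Proposition 2.4(2). □

### 5.2. Problems with many criteria

The exponent in Theorem 5.2 grows linearly with $\alpha$. At a fixed accuracy, however, the number of facilities grows only polynomially in $\alpha$, and we can determine the order of the degree.

**Theorem 5.4.** *Let $X$ be an infinite-dimensional Hilbert space and $0<\varepsilon\le1/200$. With an absolute constant $C$,*

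$$\frac1{400\varepsilon}\le\liminf_{\alpha\to\infty}\frac{\log N_X^0(\alpha,\varepsilon)}{\log\alpha}\le\limsup_{\alpha\to\infty}\frac{\log N_X^0(\alpha,\varepsilon)}{\log\alpha}\le\frac C\varepsilon .$$

**Proof.** *Upper bound.* Let $M:=N_X^0(1,\varepsilon/3)\le C/\varepsilon$ and $\alpha\ge M$. For each set $K$ of $M$ criteria, choose a smallest $(\varepsilon/3)$-core of the subproblem formed by $K$. The union $S$ of these cores satisfies $|S|\le\binom\alpha MN_X^0(M,\varepsilon/3)$.

Given $x$, the vector $r:=F^S(x)$ is positive. Define $\tilde w_i$ and $\tilde F$ as in Lemma 4.1, and let $T$ be an $(\varepsilon/3)$-core for $\tilde F$ with $|T|\le M$. Choose $K$ so that it contains, for each $i\in T$, a criterion attaining $\tilde w_i$.

There is $y$ with $F_k(y)\le(1+\varepsilon/3)r_k$ for all $k\in K$, and thus $\tilde F^T(y)\le1+\varepsilon/3$. Therefore $\min\tilde F\le(1+\varepsilon/3)^2\le1+\varepsilon$, so $S$ is an $\varepsilon$-core.

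*Lower bound.* Let $h:=2\lfloor1/(200\varepsilon)\rfloor$, and let $e_1,\dots,e_\beta$ be orthonormal, with $\beta\ge h$. Take a maximal family $\mathcal T$ of $h$-element subsets of $\{1,\dots,\beta\}$ whose pairwise intersections have fewer than $h/2$ elements. By maximality,

$$|\mathcal T|\ge\binom\beta h\Big/\left[\binom h{h/2}\binom\beta{h/2}\right],$$

which is of order $\beta^{h/2}$ as $\beta\to\infty$.

Put $x_T:=\frac1h\sum_{k\in T}e_k$. We assign the facility $e_k$ to criterion $k$, and the facilities $-x_T$, $T\in\mathcal T$, to criterion $\alpha$. Each has weight $1$ in its own criterion and $1/(2h)$ in the others.

Suppose that an $\varepsilon$-core $S$ omits $-x_T$. Then $F_k^S(x_T)^2\le1-1/h$ for $k\in T$, and $F_\alpha^S(x_T)^2\le3/h$. Let $x'$ be the point associated with $x_T$ by Definition 2.2. We have

$$\|x'-x_T\|^2+1-\frac1h=\frac1h\sum_{k\in T}\|x'-e_k\|^2\le(1+3\varepsilon)\Big(1-\frac1h\Big),$$

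so $\|x'-x_T\|\le\sqrt{3\varepsilon}$. It follows that

$$\frac2{\sqrt h}-\sqrt{3\varepsilon}\le\|x'+x_T\|\le F_\alpha(x')\le(1+\varepsilon)\sqrt{3/h}.$$

This says that $2/\sqrt3\le1+\varepsilon+\sqrt{h\varepsilon}\le1.105$, which is false. Hence $|S|\ge|\mathcal T|$, and it remains to note that $h/2\ge1/(400\varepsilon)$. □

Our last example, which is the classical one for Helly's theorem, shows that a bound on the relative diameters cannot be omitted from the upper estimates.

**Example 5.5.** In an infinite-dimensional Hilbert space, let $v_1,\dots,v_q$ be the vertices of a regular simplex centered at $0$, and put

$$A_i:=\{x:\langle v_i,x\rangle\le-1\}.$$

These sets have no common point, since $\sum_iv_i=0$. Any $q-1$ of them have one, since any $q-1$ of the $v_i$ are linearly independent. Both facts remain true after intersecting the $A_i$ with a sufficiently large ball. Hence, for any weights and any $\varepsilon$, every proper subfamily misses every efficient solution at level $\varepsilon$, and all $q$ facilities must carry a multiplier.
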